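# SUMS OF NONLINEAR ACCRETIVE OPERATORS: FROM $L^2$ ESTIMATES TO $L^q$ ESTIMATES, $1<q\leqslant2$, WITH APPLICATION TO $p$-LAPLACE EQUATIONS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $A_1,\dots,A_m$ be maximal monotone operators on $L^2$ whose resolvents are also nonexpansive in $L^1$. Suppose that, for some $\delta>0$ and every $f\in L^2$, the inclusion $f\in\delta u+A_1u+\dots+A_mu$ has a solution whose separate terms are bounded in $L^2$ by a fixed multiple of $\|f\|_2$. We prove that the same is then true in $L^q$ for $1<q\leqslant 2$, so that the sum is $m$-accretive in $L^q$, and that a weak type $(1,1)$ estimate holds. All the operators may be nonlinear, set-valued and unbounded, and they need not commute. The constant has the optimal order $1/(q-1)$, and the conclusion can fail for every $q>2$. The proof uses a Calderón–Zygmund decomposition for nonlinear operators, obtained by forward-backward soft thresholding. We give applications, for $1<q\leqslant2$, to sums of local and nonlocal $p$-Laplacians, to time-dependent parabolic problems, and to second-order estimates for the parabolic $p$-Laplace equation in convex domains.

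*Keywords*: sum of accretive operators; forward-backward splitting; Calderón–Zygmund decomposition; weak type estimate; $p$-Laplacian

*MSC 2020*: 47H06, 47H14, 47J25, 42B20, 35K92

## 1. Introduction

Let $A_1,\dots,A_m$ be $m$-accretive operators on a real Banach space $X$, and let $\delta>0$ and $f\in X$. We study the problem of finding $u\in X$ and $\xi=(\xi_1,\dots,\xi_m)\in X^m$ with

$$\delta u+\xi_1+\dots+\xi_m=f,\qquad \xi_i\in A_iu. \tag{1.1}$$

When $X$ is smooth, (1.1) is solvable for all $f$ exactly when $A_1+\dots+A_m$ is $m$-accretive. Convergence theorems for splitting methods usually take the existence of a solution as a hypothesis.

López et al. [17] and Cholamjiak and Shehu [9] carried forward-backward splitting, without and with inertia, from Hilbert spaces to a class of Banach spaces containing $L^q$. One of their two operators is Lipschitz, so the sum causes no difficulty. In the parabolic application in [9], however, the other operator is itself the sum of a time derivative and a generalized $p$-Laplacian. That sum is formed in a dual Sobolev space, and only the total is required to be a function. This suggests a question that comes before the convergence of any method: *if (1.1) can be solved term by term in $L^2$, can it be solved term by term in $L^q$?*

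In Hilbert spaces, the criterion of Brézis, Crandall and Pazy [5] and the angle conditions in [4] settle (1.1) for many pairs of unbounded operators. The angle condition has a Banach space version (see [2]), but it forces a bound $\|\xi_i\|\leqslant\|f\|$. For $q$ near $1$ this bound is false even for $-\partial_1^2$ and $-\partial_2^2$ in $L^q(\mathbb R^2)$.

For commuting linear operators there is the theorem of Dore and Venni [11]. For the sum of $\mathrm d/\mathrm dt$ and a linear generator there are the maximal regularity theorems of Lamberton [16] and, recently, Egert, Giesselmann and Hoffmann [12]. Brézis and Strauss [6] treat a linear operator plus a pointwise nonlinearity. None of these results covers two nonlinear differential operators. Nonlinear interpolation [7], [19] does not apply directly either, because it needs a continuity estimate for $f\mapsto\xi$, and we have only a bound on the size of $\xi$.

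**Contribution.** We answer the question for operators whose resolvents are nonexpansive in both $L^1$ and $L^2$.

- ▷ If (1.1) is solvable in $L^2$ with $\|\xi\|_2\leqslant C\|f\|_2$, then for $1<q\leqslant2$ it is solvable in $L^q$ with
$$\Big\|\Big(\sum_i|\xi_i|^2\Big)^{1/2}\Big\|_q\leqslant\frac{5(C+1)}{2(q-1)}\|f\|_q ,$$
and a weak type $(1,1)$ estimate holds (Theorem 3.3). The measure is any $\sigma$-finite measure. No potential, homogeneity or commutation is assumed.
- ▷ The same transfer holds for any quantity that depends locally on the solution (Theorem 3.2). For example, the second-order $L^2$ estimate of Cianchi and Maz'ya [10] for the parabolic $p$-Laplace equation in bounded convex domains extends to $L^q$, $1<q<2$, and to weak $L^1$, for all $1<p<\infty$ (Theorem 4.3).
- ▷ The range of $q$ in the sum theorem is exact. We construct two subdifferentials satisfying its hypotheses, each $m$-accretive in every $L^q$ with $1<q<\infty$, whose sum is not $m$-accretive for any $q>2$ (Theorem 5.1).

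The tool comes from the other application in [9], compressed sensing. We add an $L^1$ penalty to the inclusion, as in the LASSO problem. The resulting correction is sparse, and it replaces the bad part in the decomposition of Calderón and Zygmund [8].

This idea has linear precedents. It is related to partial balayage [15] and to the support bound for $\ell^1$-regularized PageRank [13]. Ouyang, Spector and Stockdale [18] used an obstacle problem in place of the classical decomposition to prove a dimension-free weak type bound for the Riesz transforms. What is added here is the decomposition for general nonlinear operators and its use for sums. Estimates in Lebesgue spaces for the derivatives of the flux in the *elliptic* $p$-Laplace equation are studied in [20] and the work cited there. We make no claim about that problem.

## 2. Preliminaries

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space. We write $L^q$ for the real space $L^q(\mu)$ and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2$. Norms may take the value $\infty$. For vector-valued functions, $|\cdot|$ is the pointwise Euclidean norm and $\|\xi\|_q=\||\xi|\|_q$. We put $\operatorname{sgn}0=0$, identify operators with their graphs, and denote weak convergence by $\rightharpoonup$.

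An operator $A$ on a Banach space is *accretive* if $\|u-v\|\leqslant\|u-v+r(\xi-\eta)\|$ for all $(u,\xi),(v,\eta)\in A$ and $r>0$. It is *$m$-accretive* if, in addition, $I+rA$ is onto for one, and hence every, $r>0$. In $L^2$ this means that $A$ is maximal monotone. In $L^q$, $1<q<\infty$, sums of accretive operators are accretive, and the graph of an $m$-accretive operator is sequentially closed in the strong$\times$weak topology (see [2]).

The resolvent and the Yosida approximation of a maximal monotone operator $A$ are
$$J^A_\varepsilon=(I+\varepsilon A)^{-1},\qquad A_\varepsilon=(I-J^A_\varepsilon)/\varepsilon .$$
The map $A_\varepsilon$ is monotone and $\varepsilon^{-1}$-Lipschitz, and $A_\varepsilon v\in A(v-\varepsilon A_\varepsilon v)$.

**Definition 2.1.** The class $\mathcal A$ consists of the maximal monotone operators $A$ on $L^2$ such that
$$\|J^A_\varepsilon u-J^A_\varepsilon v\|_1\leqslant\|u-v\|_1\qquad(u,v\in L^2,\ \varepsilon>0).$$
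We denote by $A^{(q)}$ the closure of $A\cap(L^q\times L^q)$ in $L^q\times L^q$.

The lemmas of this section are known or are variants of known facts.

**Lemma 2.1** ([4], Proposition 2.5). *Let $M$ be maximal monotone on $L^2$ and $(z_n,g_n)\in M$. If $z_n\rightharpoonup z$, $g_n\rightharpoonup g$ and $\limsup\langle g_n,z_n\rangle\leqslant\langle g,z\rangle$, then $(z,g)\in M$ and $\langle g_n,z_n\rangle\to\langle g,z\rangle$.*

**Lemma 2.2** (Kato-type inequality). *Let $A\in\mathcal A$, $u,z\in L^2$ and $u-z\in L^1$. Then $A_\varepsilon u-A_\varepsilon z\in L^1$ and*
$$\int_{\{u=z\}}|A_\varepsilon u-A_\varepsilon z|\,\mathrm d\mu\leqslant\int(A_\varepsilon u-A_\varepsilon z)\operatorname{sgn}(u-z)\,\mathrm d\mu. \tag{2.1}$$

Proof. Put $e=u-z$ and $k=J^A_\varepsilon u-J^A_\varepsilon z$, so that $\varepsilon(A_\varepsilon u-A_\varepsilon z)=e-k$. Since $\|k\|_1\leqslant\|e\|_1$,
$$\int_{\{e=0\}}|k|\,\mathrm d\mu\leqslant\int_{\{e\ne0\}}(|e|-|k|)\,\mathrm d\mu\leqslant\int(e-k)\operatorname{sgn}e\,\mathrm d\mu.\qquad\square$$

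**Lemma 2.3** (cf. [7]). *If $A\in\mathcal A$, $0\in A0$ and $1<q\leqslant2$, then $A^{(q)}$ is $m$-accretive in $L^q$.*

Proof. Write $J=J^A_\varepsilon$ and fix $v\in L^2$. Let $Y$ be the span of the indicators of finitely many disjoint sets of finite positive measure, and let $P$ be the averaging projection onto $Y$. The map $k\mapsto P(J(v+k)-Jv)$ on $Y$ is nonexpansive for $\|\cdot\|_1$ and $\|\cdot\|_2$. Mollifying it and applying the Riesz convexity theorem to the derivative shows that it is nonexpansive for $\|\cdot\|_q$.

Varying $Y$ gives $\|J(v+k)-Jv\|_q\leqslant\|k\|_q$ for simple $k\in L^2$. By Fatou's lemma this extends to $k\in L^2\cap L^q$. Thus $A^{(q)}$ is closed and accretive, so $I+A^{(q)}$ has closed range. Since $J0=0$, this range contains the dense set $L^2\cap L^q$. □

**Lemma 2.4** (cf. [5]). *Let $A_1,\dots,A_m$ be maximal monotone on $L^2$, $\delta>0$ and $f\in L^2$. Let $u_\varepsilon$ be the unique solution of $\delta u_\varepsilon+\sum_iA_{i,\varepsilon}u_\varepsilon=f$, and put $\xi^\varepsilon=(A_{i,\varepsilon}u_\varepsilon)_i$.*

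(i) *If $(u,\xi)$ solves (1.1), then $\|\xi^\varepsilon\|_2\leqslant\|\xi\|_2$.*

(ii) *If $\xi^\varepsilon$ stays bounded as $\varepsilon\to0$, then (1.1) is solvable and $(u_\varepsilon,\xi^\varepsilon)$ converges strongly to the solution $(u,\xi^\circ)$ for which $\|\xi^\circ\|_2$ is least.*

Proof. Apply monotonicity to $\xi_i^\varepsilon\in A_i(u_\varepsilon-\varepsilon\xi^\varepsilon_i)$ and sum over $i$. This gives
$$\delta\|u_\varepsilon-u_\sigma\|_2^2+\langle\xi^\varepsilon-\xi^\sigma,\varepsilon\xi^\varepsilon-\sigma\xi^\sigma\rangle\leqslant0 .$$
The inequality also holds for $\sigma=0$ with a solution $(u,\xi)$ in place of $(u_\sigma,\xi^\sigma)$, which proves (i).

Under the hypothesis of (ii), it shows that $u_\varepsilon$ converges to some $u$. Every weak cluster point $\xi$ of $\xi^\varepsilon$ then gives a solution $(u,\xi)$. The component $u$ of a solution is unique, and the admissible $\xi$ form a closed convex set, so $\xi^\circ$ is well defined. By (i), $\|\xi^\varepsilon\|_2\leqslant\|\xi^\circ\|_2$. Hence every cluster point equals $\xi^\circ$, and the convergence is strong. □

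Let $\mathcal P=\{\varphi\in C^1(\mathbb R)\colon\varphi(0)=0,\ 0\leqslant\varphi'\leqslant1\}$. An operator $A$ on $L^2$ is *completely accretive* if $\langle\xi-\eta,\varphi(u-v)\rangle\geqslant0$ for all $(u,\xi),(v,\eta)\in A$ and $\varphi\in\mathcal P$. By an *energy* we mean a convex lower semicontinuous function $\Phi\colon L^2\to[0,\infty]$ with $\Phi(0)=0$.

**Lemma 2.5** ([3]). *The resolvents of a completely accretive maximal monotone operator are nonexpansive for every norm $\|\cdot\|_s$, $1\leqslant s\leqslant\infty$. In particular, the operator belongs to $\mathcal A$. The subdifferential of an energy $\Phi$ is completely accretive if*
$$\Phi(u-\varphi(u-v))+\Phi(v+\varphi(u-v))\leqslant\Phi(u)+\Phi(v)\qquad(u,v\in L^2,\ \varphi\in\mathcal P). \tag{2.2}$$

Condition (2.2) holds for integrals of convex functions of the values, traces, increments or first derivatives of $u$. Indeed, the substitution in (2.2) replaces a pair $(a,b)$ of such quantities by $(a-\vartheta(a-b),\,b+\vartheta(a-b))$ with $\vartheta\in[0,1]$. For total variation energies on $\mathbb R^N$, one first mollifies $u$ and $v$ and then uses lower semicontinuity.

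**Lemma 2.6** (cf. [4], Theorem 4.4). *Let $\Phi$ be an energy, $A=\partial\Phi$, and let $B$ be maximal monotone. Suppose that $\varepsilon>0$, $\kappa\geqslant0$ and $\Phi(J^B_\varepsilon v)\leqslant(1+\kappa\varepsilon)\Phi(v)$ for all $v$. Then*
$$\langle A_\varepsilon v,B_\varepsilon v\rangle\geqslant-\kappa\langle A_\varepsilon v,v\rangle\qquad(v\in L^2).$$

Proof. The Moreau envelope $\Phi_\varepsilon(v)=\min_w\{\Phi(w)+\|v-w\|_2^2/(2\varepsilon)\}$ is convex, vanishes at $0$, and has gradient $A_\varepsilon$. Since $J^B_\varepsilon$ is nonexpansive, $\Phi_\varepsilon(J^B_\varepsilon v)\leqslant(1+\kappa\varepsilon)\Phi_\varepsilon(v)$. Therefore
$$\varepsilon\langle A_\varepsilon v,B_\varepsilon v\rangle\geqslant\Phi_\varepsilon(v)-\Phi_\varepsilon(J^B_\varepsilon v)\geqslant-\kappa\varepsilon\Phi_\varepsilon(v)\geqslant-\kappa\varepsilon\langle A_\varepsilon v,v\rangle.\qquad\square$$

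## 3. Approximation method

We first work with one operator $M$ and a quantity $Du$ that is to be estimated in terms of $f\in Mu$.

**Assumption 3.1.** The operator $M$ belongs to $\mathcal A$, and $M^{-1}$ maps bounded subsets of $L^2$ to bounded sets.

**Assumption 3.2.** To each $u$ in the domain of $M$ is assigned a measurable function $Du\colon\Omega\to\mathbb R^k$. There are constants $C>0$ and $K\geqslant0$ such that:

(i) $\|Dz\|_2\leqslant C\|g\|_2$ for all $(z,g)\in M$;

(ii) for all $(u,f),(z,g)\in M$ with $u-z\in L^1$,
$$\int_{\{u=z\}}|Du-Dz|\,\mathrm d\mu\leqslant K\int\big[(f-g)\operatorname{sgn}(u-z)\big]^+\mathrm d\mu .$$

The map $D$ need not be linear or continuous. The case $K=0$ means that $D$ is *local*: $Du=Dz$ almost everywhere on $\{u=z\}$.

Our aim is to alter $u$ on a small set so that the right-hand side becomes bounded. Let $S_\tau(s)=(|s|-\tau)^+\operatorname{sgn}s$ denote soft thresholding.

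**Algorithm 3.1**

*Step 0*: Fix $(u,f)\in M$, $\lambda>0$ and $\varepsilon\in(0,1]$. Put
$$v=u+\varepsilon f,\qquad F(e)=\varepsilon e-M_\varepsilon(v-e),\qquad r=\frac{\varepsilon}{(\varepsilon+\varepsilon^{-1})^{2}} .$$
Start from $e_0=0$ and $n=0$.

*Step 1*: Compute
$$e_{n+1}=S_{r\lambda}\big(e_n-rF(e_n)\big). \tag{3.1}$$

*Step 2*: Increase $n$ by one and repeat Step 1.

Remark 3.1. Iteration (3.1) is the forward-backward method for $0\in F(e)+\lambda\,\partial\|\cdot\|_1(e)$. This is the LASSO inclusion with the least squares gradient replaced by $F$. Only its solution matters below, so no inertial term is needed. Note that $M_\varepsilon v=f$.

**3.1. Convergence analysis.** Assumption 3.1 is in force throughout this subsection. We begin with bounds that do not depend on $\varepsilon$.

**Lemma 3.1.** *The sequence (3.1) converges in $L^2$ to some $e\in L^1\cap L^2$. The function $d=-F(e)$ satisfies $|d|\leqslant\lambda$, equals $\lambda\operatorname{sgn}e$ on $\{e\neq0\}$, and*
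$$\|d\|_2^2\leqslant\langle f,d\rangle,\qquad\varepsilon\|e\|_2\leqslant\|f\|_2. \tag{3.2}$$

Proof. The map $F$ is $\varepsilon$-strongly monotone and $(\varepsilon+\varepsilon^{-1})$-Lipschitz. Hence $I-rF$ is a strict contraction, and (3.1) converges to the solution of $e=S_{r\lambda}(e+rd)$. This equation is equivalent to the two pointwise assertions about $d$. Since $d\in L^2$, the set $\{e\ne0\}$ has finite measure, and so $e\in L^1$.

Put $w=M_\varepsilon v-M_\varepsilon(v-e)=f-d-\varepsilon e$. By Lemma 2.2,
$$\langle w,d\rangle\geqslant\lambda\int w\operatorname{sgn}e\,\mathrm d\mu-\lambda\int_{\{e=0\}}|w|\,\mathrm d\mu\geqslant0 .$$
By monotonicity, $\langle w,e\rangle\geqslant0$. As $\langle d,e\rangle=\lambda\|e\|_1\geqslant0$, these two inequalities give (3.2). □

Letting $\varepsilon\to0$ yields the decomposition.

**Theorem 3.1.** *Under Assumption 3.1, for every $(u,f)\in M$ and $\lambda>0$ there is $(z,g)\in M$ such that $u-z\in L^1$ and*
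$$|g|\leqslant\lambda,\qquad g=\lambda\operatorname{sgn}(u-z)\ \text{ on }\{u\ne z\},\qquad\|g\|_2^2\leqslant\langle f,g\rangle. \tag{3.3}$$
*In particular, $\mu\{u\ne z\}\leqslant\|f\|_1/\lambda$.*

Proof. Denote the functions of Lemma 3.1 by $e^\varepsilon$ and $d^\varepsilon$. Set
$$g^\varepsilon=M_\varepsilon(v-e^\varepsilon)=d^\varepsilon+\varepsilon e^\varepsilon,\qquad z^\varepsilon=J^M_\varepsilon(v-e^\varepsilon)=u-e^\varepsilon+\varepsilon(f-g^\varepsilon).$$
Then $(z^\varepsilon,g^\varepsilon)\in M$, and $\|g^\varepsilon\|_2\leqslant2\|f\|_2$ by (3.2). By Assumption 3.1, $z^\varepsilon$ is bounded in $L^2$, and therefore so is $e^\varepsilon$.

Along a sequence $\varepsilon\to0$ we have $z^\varepsilon\rightharpoonup z$ and $d^\varepsilon\rightharpoonup g$. Consequently $g^\varepsilon\rightharpoonup g$ and $e^\varepsilon\rightharpoonup u-z$. The inequalities $|g|\leqslant\lambda$ and $\|g\|_2^2\leqslant\langle f,g\rangle$ follow from those for $d^\varepsilon$.

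Next,
$$\langle g^\varepsilon,u-z^\varepsilon\rangle=\langle d^\varepsilon,e^\varepsilon\rangle+o(1)=\lambda\|e^\varepsilon\|_1+o(1).$$
The $L^1$ norm is weakly lower semicontinuous on $L^2$, so
$$\liminf\langle g^\varepsilon,u-z^\varepsilon\rangle\geqslant\lambda\|u-z\|_1\geqslant\langle g,u-z\rangle. \tag{3.4}$$
Thus $u-z\in L^1$ and $\limsup\langle g^\varepsilon,z^\varepsilon\rangle\leqslant\langle g,z\rangle$. By Lemma 2.1, $(z,g)\in M$ and both inequalities in (3.4) are equalities. The second equality, together with $|g|\leqslant\lambda$, forces $g=\lambda\operatorname{sgn}(u-z)$ on $\{u\ne z\}$.

Finally, $\lambda^2\mu\{u\neq z\}\leqslant\|g\|_2^2\leqslant\lambda\|f\|_1$. □

**3.2. Estimates in $L^q$.** We now use the decomposition at every level $\lambda$.

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold, and put $L=C+K$. Then, for every $(u,f)\in M$ and $1<q\leqslant2$,*
$$\sup_{t>0}t\,\mu\{|Du|>t\}\leqslant5L\|f\|_1,\qquad\|Du\|_q\leqslant\frac{5L}{2(q-1)}\|f\|_q. \tag{3.5}$$

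Proof. Fix $\lambda>0$ and take $(z,g)$ from Theorem 3.1. Define
$$H_\lambda(s)=\max_{|a|\leqslant\lambda}(2sa-a^2)=\begin{cases}s^2,&|s|\leqslant\lambda,\\2\lambda|s|-\lambda^2,&|s|>\lambda,\end{cases}\qquad h=\int H_\lambda(f)\,\mathrm d\mu .$$
By (3.3),
$$\lambda^2\mu\{u\ne z\}\leqslant\|g\|_2^2\leqslant\int(2fg-g^2)\,\mathrm d\mu\leqslant h. \tag{3.6}$$
On $\{u\neq z\}$ we have $(f-g)\operatorname{sgn}(u-z)\leqslant|f|-\lambda$. Assumption 3.2 (ii) therefore gives
$$\int_{\{u=z\}}|Du-Dz|\,\mathrm d\mu\leqslant K\int(|f|-\lambda)^+\mathrm d\mu\leqslant\frac{Kh}{2\lambda}. \tag{3.7}$$

Put $W=\min\{|Du|,L\lambda\}$. By (3.6), the integral of $W^2$ over $\{u\ne z\}$ is at most $L^2h$. On $\{u=z\}$ we use
$$W\leqslant|Dz|+\big(L\lambda|Du-Dz|\big)^{1/2}.$$
Minkowski's inequality, Assumption 3.2 (i), (3.6) and (3.7) give
$$\int_{\{u=z\}}W^2\,\mathrm d\mu\leqslant\big(C+\sqrt{LK/2}\big)^2h\leqslant\Big(C+\frac L2\Big)(C+K)h\leqslant\frac32L^2h .$$
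Adding the two parts, we obtain for all $\lambda>0$
$$\int\min\{|Du|/L,\lambda\}^2\,\mathrm d\mu\leqslant\frac52\int H_\lambda(f)\,\mathrm d\mu. \tag{3.8}$$

Since $H_\lambda(s)\leqslant2\lambda|s|$, the choice $\lambda=t/L$ proves the weak type estimate. For $1<q<2$ and $s\geqslant0$,
$$\int_0^\infty\lambda^{q-3}\min\{s,\lambda\}^2\,\mathrm d\lambda=\frac{2s^q}{q(2-q)},\qquad\int_0^\infty\lambda^{q-3}H_\lambda(s)\,\mathrm d\lambda=\frac{2s^q}{q(q-1)(2-q)} .$$
Integrating (3.8) against $\lambda^{q-3}\,\mathrm d\lambda$ therefore gives
$$\|Du\|_q^q\leqslant\frac{5}{2(q-1)}L^q\|f\|_q^q .$$
This implies (3.5), because $5/(2(q-1))\geqslant1$. The case $q=2$ follows from Assumption 3.2 (i). □

The terms of a sum need not be local. However, Lemma 2.2 shows that their Yosida approximations always satisfy Assumption 3.2 (ii). This leads to the main result.

**Theorem 3.3.** *Let $A_1,\dots,A_m\in\mathcal A$ and $\delta,C>0$. Suppose that for every $f\in L^2$ problem (1.1) has a solution in $L^2$ with $\|\xi\|_2\leqslant C\|f\|_2$. Let $1<q\leqslant2$.*

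(i) *For $f\in L^2$, the solution with least $\|\xi\|_2$ satisfies*
$$\sup_{t>0}t\,\mu\{|\xi|>t\}\leqslant5(C+1)\|f\|_1 \tag{3.9}$$
*and*
$$\|\xi\|_q\leqslant\frac{5(C+1)}{2(q-1)}\|f\|_q. \tag{3.10}$$

(ii) *The operator $A_1^{(q)}+\dots+A_m^{(q)}$, defined on the intersection of the domains, is $m$-accretive in $L^q$. For every $f\in L^q$, problem (1.1) for the operators $A_i^{(q)}$ has a solution satisfying (3.10), and $u$ is unique.*

Proof. (i) Fix $\sigma>0$ and define, on all of $L^2$,
$$M=\delta I+\sum_iA_{i,\sigma},\qquad Du=(A_{1,\sigma}u,\dots,A_{m,\sigma}u).$$
The map $M$ is Lipschitz and strongly monotone. Hence it is maximal monotone and has a Lipschitz inverse. The point $J_r^Mw$ is the fixed point of the strict contraction
$$x\mapsto\frac{w+(r/\sigma)\sum_iJ^{A_i}_\sigma x}{1+r\delta+rm/\sigma}$$
of $L^2$. Iterate this map from $0$ for two data $w$ and $\tilde w$. By induction, the iterates differ in $L^1$ by at most $\|w-\tilde w\|_1$. Fatou's lemma gives $M\in\mathcal A$, so Assumption 3.1 holds.

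Lemma 2.4 (i), applied to the datum $Mz$, gives $\|Dz\|_2\leqslant C\|Mz\|_2$. If $u-z\in L^1$, summing (2.1) over $i$ gives
$$\int_{\{u=z\}}|Du-Dz|\,\mathrm d\mu\leqslant\sum_i\int(A_{i,\sigma}u-A_{i,\sigma}z)\operatorname{sgn}(u-z)\,\mathrm d\mu\leqslant\int(Mu-Mz)\operatorname{sgn}(u-z)\,\mathrm d\mu .$$
Thus Assumption 3.2 holds with $K=1$.

By Theorem 3.2, the vectors $\xi^\sigma$ of Lemma 2.4 satisfy (3.9) and (3.10). They converge in $L^2$ to $\xi^\circ$ as $\sigma\to0$. Both estimates pass to the limit by Fatou's lemma along an almost everywhere convergent subsequence.

(ii) The hypothesis with $f=0$ shows that $0\in A_i0$. By Lemma 2.3, each $A_i^{(q)}$ is $m$-accretive, and so their sum is accretive.

Given $f\in L^q$, choose $f_n\in L^2\cap L^q$ with $f_n\to f$ in $L^q$. Let $(u_n,\xi^n)$ be the solutions from (i). Then $\xi^n$ is bounded in $L^q$, and $u_n\in L^q$ by (1.1). Accretivity gives $\delta\|u_n-u_l\|_q\leqslant\|f_n-f_l\|_q$. Thus $u_n\to u$ in $L^q$ and, along a subsequence, $\xi^n\rightharpoonup\xi$ in $L^q$.

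The graphs are strong$\times$weak closed, so $\xi_i\in A_i^{(q)}u$. Relations (1.1) and (3.10) pass to the limit. Hence $\delta I+\sum_iA_i^{(q)}$ is onto. Uniqueness of $u$ follows from accretivity. □

In particular, the Hilbert space angle condition is enough in $L^q$.

**Corollary 3.1.** *Let $A_1,\dots,A_m\in\mathcal A$ satisfy $0\in A_i0$ and*
$$\langle A_{i,\varepsilon}v,A_{j,\varepsilon}v\rangle\geqslant0\qquad(v\in L^2,\ \varepsilon>0,\ i\ne j). \tag{3.11}$$
*Then Theorem 3.3 applies for every $\delta>0$ with $C=1$.*

Proof. In the notation of Lemma 2.4, every cross term in $\|\delta u_\varepsilon+\sum_i\xi_i^\varepsilon\|_2^2$ is nonnegative. Hence $\|\xi^\varepsilon\|_2\leqslant\|f\|_2$, and Lemma 2.4 (ii) applies. □

## 4. Applications

**4.1. Application to signal recovery.** Consider the denoising problem with several regularizers
$$\min_{u\in L^2(\mathbb R^N)}\ \frac12\|u-f\|_2^2+\sum_{i=1}^m\Phi_i(u). \tag{4.1}$$
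Let each $\Phi_i$ be a positive multiple of one of the energies
$$\|u\|_p^p,\qquad\|\partial_\theta u\|_p^p,\qquad\|\nabla u\|_p^p,\qquad\int_{\mathbb R^N}\|u(\cdot+y)-u\|_p^p\,\mathrm d\nu(y). \tag{4.2}$$
Here $1\leqslant p<\infty$, $\theta$ is a unit vector, and $\nu$ is a $\sigma$-finite Borel measure. All three may depend on $i$. For $p=1$, the norms of derivatives are understood as total variations. The list thus contains the sparsity penalty and the isotropic, directional and nonlocal total variations.

**Theorem 4.1.** *For these energies and $1<q\leqslant2$, the operator $\sum_i(\partial\Phi_i)^{(q)}$ is $m$-accretive in $L^q(\mathbb R^N)$. For every $\delta>0$ and $f\in L^q$, problem (1.1) for these operators has a solution with*
$$\Big\|\Big(\sum_i|\xi_i|^2\Big)^{1/2}\Big\|_q\leqslant\frac5{q-1}\|f\|_q. \tag{4.3}$$
*If $\delta=1$ and $f\in L^2\cap L^q$, then $u$ is the minimizer of (4.1).*

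Proof. Each energy satisfies (2.2) and is translation invariant. Let $J$ be a resolvent of one of the $\partial\Phi_j$. It fixes $0$, commutes with translations, and is nonexpansive for every norm $\|\cdot\|_p$ by Lemma 2.5. Hence
$$\|Ju\|_p\leqslant\|u\|_p,\qquad\|(Ju)(\cdot+y)-Ju\|_p\leqslant\|u(\cdot+y)-u\|_p .$$
Moreover,
$$\|\partial_\theta u\|_p=\sup_{t>0}\frac{\|u(\cdot+t\theta)-u\|_p}{t},\qquad\|\nabla u\|_p^p=c_{N,p}\int_{S^{N-1}}\|\partial_\theta u\|_p^p\,\mathrm d\theta .$$
It follows that $\Phi_i(Ju)\leqslant\Phi_i(u)$ for every $i$. Lemma 2.6 with $\kappa=0$ gives (3.11), and Corollary 3.1 applies. For $\delta=1$, inclusion (1.1) in $L^2$ is a sufficient optimality condition for (4.1). □

Remark 4.1. Theorem 4.1 covers the equations
$$u-\sum_{i=1}^N\partial_i\big(|\partial_iu|^{p_i-2}\partial_iu\big)=f\qquad\text{and}\qquad u-\Delta_{p_1}u+(-\Delta_{p_2})^su=f$$
for arbitrary $p_i\in(1,\infty)$ and $s\in(0,1)$. If $f\in L^2\cap L^q$ with $1<q\leqslant2$, each term, taken in the sense of distributions, lies in $L^q$. The constant in (4.3) does not depend on $N$, $m$, $s$ or the $p_i$.

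**4.2. Parabolic equations.** Let $0<T<\infty$ and $Q=\Omega\times(0,T)$. Norms in this subsection are taken over $Q$, and $\|w\|_{1,\infty}=\sup_{\tau>0}\tau\operatorname{meas}\{|w|>\tau\}$. The first result needs no regularity in $t$ beyond what is implicit in the $L^2$ estimate.

**Theorem 4.2.** *Let $A(t)$, $0<t<T$, be completely accretive operators on $L^2(\Omega)$. Suppose that for every $f\in L^2(Q)$ the problem*
$$u'(t)+A(t)u(t)\ni f(t)\ \text{ a.e.},\qquad u(0)=0, \tag{4.4}$$
*has a solution $u\in H^1(0,T;L^2(\Omega))$ with $\|u'\|_2\leqslant C\|f\|_2$. Then, for $1<q\leqslant2$, these solutions satisfy*
$$\|u'\|_{1,\infty}\leqslant5C\|f\|_1,\qquad\|u'\|_q\leqslant\frac{5C}{2(q-1)}\|f\|_q .$$

Proof. Let $M$ be the set of pairs $(u,f)$ satisfying (4.4). Take $(u,f),(z,g)\in M$ and $\varphi\in\mathcal P$, and let $j$ be the primitive of $\varphi$ with $j(0)=0$. Then
$$\int_Q(f-g)\varphi(u-z)\geqslant\int_\Omega j(u(T)-z(T))\,\mathrm d\mu\geqslant0 .$$
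So $M$ is completely accretive on $L^2(Q)$. Monotonicity of $A(t)$ also gives
$$\|u(t)-z(t)\|_{L^2(\Omega)}\leqslant\int_0^t\|f(s)-g(s)\|_{L^2(\Omega)}\,\mathrm ds .$$
Thus $M^{-1}$ is monotone, Lipschitz and everywhere defined. Hence $M$ is maximal monotone, and Assumption 3.1 holds by Lemma 2.5.

For almost every $x$, the function $(u-z)(x,\cdot)$ is absolutely continuous, so its derivative vanishes almost everywhere on its zero set. Therefore $Du=u'$ is local, and Theorem 3.2 applies with $K=0$. □

For instance, the $L^2$ theorem of Auscher and Egert [1] for time-dependent divergence form operators extends in this way to $L^q(Q)$, $1<q<2$, in the case of real coefficients and Dirichlet conditions. No continuity in $x$ is needed.

We turn to derivatives in space. Let $\Omega\subset\mathbb R^N$, $N\geqslant2$, be bounded, open and convex, let $1<p<\infty$, and consider
$$u_t-\operatorname{div}(|\nabla u|^{p-2}\nabla u)=f\ \text{ in }Q,\qquad u=0\ \text{ on }\partial\Omega\times(0,T),\qquad u(0)=0. \tag{4.5}$$
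For $f\in L^2(Q)$, we read this as (4.4) for the subdifferential of $p^{-1}\int_\Omega|\nabla v|^p$, with domain $W_0^{1,p}\cap L^2$. It has a unique solution in $H^1(0,T;L^2(\Omega))$ by [4]. By $L^1$ contraction, this solution is the limit of the solutions with smooth data, so it is the approximable solution of [10].

Put $V(u)=|\nabla u|^{p-2}\nabla u$. Theorems 2.1 and 2.6 of [10] give $V(u)\in L^2(0,T;W^{1,2}(\Omega))$ and
$$\big\|\big(u_t,V(u),\nabla V(u)\big)\big\|_2\leqslant C_0\|f\|_2,\qquad C_0=C_0(N,p,\Omega,T). \tag{4.6}$$

**Theorem 4.3.** *Let $\Omega$ be bounded, open and convex, $1<p<\infty$ and $1<q\leqslant2$. For every $f\in L^2(Q)$, the solution of (4.5) satisfies*
$$\big\|\big(u_t,V(u),\nabla V(u)\big)\big\|_{1,\infty}\leqslant5C_0\|f\|_1,\qquad\big\|\big(u_t,V(u),\nabla V(u)\big)\big\|_q\leqslant\frac{5C_0}{2(q-1)}\|f\|_q .$$

Proof. The operator $M$ from the preceding proof satisfies Assumption 3.1. Put $Du=(u_t,V(u),\nabla V(u))$. In view of (4.6), it remains to check that $D$ is local.

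Two Sobolev functions have the same gradient almost everywhere on the set where they agree. For almost every $t$, apply this first to $u(t)$ and $z(t)$. It gives $V(u)=V(z)$ almost everywhere on $\{u=z\}$. Applying it next to $V(u)(t)$ and $V(z)(t)$ gives $\nabla V(u)=\nabla V(z)$ almost everywhere on the same set. The time derivative was treated above. Theorem 3.2 now applies with $K=0$. □

Finally, we consider the periodic equation of [9], Section 4.2, with lower-order term $g=u$ and, at first, without its integral term:
$$\begin{cases}u_t-\operatorname{div}\big[(c(x,t)+|\nabla u|^2)^{(p-2)/2}\nabla u\big]+\gamma|u|^{\varrho-2}u+u=f&\text{in }Q,\\-(c(x,t)+|\nabla u|^2)^{(p-2)/2}\partial_nu\in\partial\phi_x(u)&\text{on }\partial\Omega\times(0,T),\\u(0)=u(T).\end{cases} \tag{4.7}$$

**Assumption 4.1.**

(a) The domain $\Omega$ is bounded and Lipschitz, $p,\varrho\in(1,\infty)$ and $\gamma\geqslant0$.

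(b) The function $\phi\colon\partial\Omega\times\mathbb R\to[0,\infty]$ is a convex normal integrand with $\phi_x(0)=0$.

(c) The coefficient $c\geqslant0$ is bounded, measurable and $T$-periodic in $t$. There is $\ell\geqslant0$ with $c(x,t)\leqslant\mathrm e^{\ell|t-s|}c(x,s)$ for all $x,s,t$.

For $v\in W^{1,p}(\Omega)\cap L^2(\Omega)$ put
$$E_t(v)=\int_\Omega\Big(\int_0^{|\nabla v|}(c(x,t)+\tau^2)^{(p-2)/2}\tau\,\mathrm d\tau+\frac\gamma\varrho|v|^\varrho\Big)\mathrm dx+\int_{\partial\Omega}\phi_x(v)\,\mathrm dS,$$
and let $E_t=\infty$ elsewhere on $L^2(\Omega)$. Then $\Phi(u)=\int_0^TE_t(u(t))\,\mathrm dt$ is an energy on $L^2(Q)$ satisfying (2.2). By a solution of (4.7) in $L^q$ we mean a periodic $u\in W^{1,q}(0,T;L^q(\Omega))$ with $f-u-u_t\in(\partial\Phi)^{(q)}u$.

**Theorem 4.4.** *Let Assumption 4.1 hold, let $1<q\leqslant2$, and put $\omega=\ell|p-2|/2$. For every $f\in L^q(Q)$, problem (4.7) has a unique solution in $L^q$, and*
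$$\|u_t\|_q\leqslant\frac{5(1+\sqrt{1+\omega})}{2(q-1)}\|f\|_q .$$

Proof. Let $A=\partial\Phi$, and let $B=\partial_t$ with periodic conditions. The resolvent of $B$ is
$$J^B_\varepsilon u(t)=\int_0^\infty\varepsilon^{-1}\mathrm e^{-s/\varepsilon}u(t-s)\,\mathrm ds .$$
Both operators belong to $\mathcal A$, and $B^{(q)}$ is the periodic time derivative in $L^q(Q)$. Assumption 4.1 (c) gives $E_t\leqslant\mathrm e^{\omega|t-s|}E_s$. By Jensen's inequality, for $\omega\varepsilon\leqslant1/2$,
$$\Phi(J^B_\varepsilon u)\leqslant(1-\omega\varepsilon)^{-1}\Phi(u)\leqslant(1+2\omega\varepsilon)\Phi(u).$$

Let $f\in L^2(Q)$ and $v+A_\varepsilon v+B_\varepsilon v=f$. Then $\langle A_\varepsilon v,v\rangle\leqslant\langle f-v,v\rangle\leqslant\|f\|_2^2/4$. Expanding $\|f\|_2^2$ and using Lemma 2.6 with $\kappa=2\omega$, we obtain
$$\|A_\varepsilon v\|_2^2+\|B_\varepsilon v\|_2^2\leqslant\|f\|_2^2+4\omega\langle A_\varepsilon v,v\rangle\leqslant(1+\omega)\|f\|_2^2 .$$
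By Lemma 2.4 (ii), Theorem 3.3 applies with $\delta=1$ and $C=\sqrt{1+\omega}$. □

Remark 4.2. When $\phi=0$ and $\gamma=0$, the term $a\,\partial_t\int_\Omega u\,\mathrm dx$ of [9] can be restored for any $a\geqslant0$. Let $y$ be the periodic solution of $(1+a|\Omega|)y'+y=\int_\Omega f\,\mathrm dx$, and solve (4.7) with datum $f-ay'$. Integration over $\Omega$ shows that $\int_\Omega u\,\mathrm dx=y$. We do not treat this term for general $\phi$ and $\gamma$. The exponent $\max\{p,p'\}$ used in [9] also lies outside our range unless $p=2$.

## 5. Examples

We first show that the order of the constant is optimal. Take $A_i=-\partial_i^2$ on $\mathbb R^2$, and suppose that (4.3) holds for all $\delta>0$ with a constant $c_q$. Letting $\delta\to0$ gives
$$\|(\partial_1^2-\partial_2^2)u\|_q\leqslant\sqrt2\,c_q\|\Delta u\|_q\qquad(u\in C_c^\infty(\mathbb R^2)).$$
By [14], the operator $(\partial_1^2-\partial_2^2)\Delta^{-1}$ has norm $1/(q-1)$ on $L^q$ for $1<q\leqslant2$. Hence $c_q\geqslant1/(\sqrt2(q-1))$.

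We next show that the restriction $q\leqslant2$ cannot be removed from Theorem 3.3 or Corollary 3.1.

**Theorem 5.1.** *There are a finite measure space and two completely accretive subdifferentials $A$ and $B$, with $B$ linear, which satisfy the hypotheses of Corollary 3.1 and have the following property. For every $2<q<\infty$, the operators $A^{(q)}$ and $B^{(q)}$ are $m$-accretive in $L^q$, but their sum is not.*

Proof. Let $0<h\leqslant1$, and give the points of $G=\{-1,0,1\}$ the masses $1,h,1$. Let $\psi_\pm$ be the continuous piecewise linear functions which equal the identity outside $(1,3)$ and have one break point inside, at which
$$\psi_-(5/2)=3/2,\qquad\psi_+(3/2)=5/2 .$$
Both are increasing. Let $\Psi_\pm$ be their primitives vanishing at $0$. The gradient in $L^2(G)$ of $\Psi_-(v_0-v_{-1})+\Psi_+(v_1-v_0)$ is
$$\Big(-\psi_-(v_0-v_{-1}),\ \ \frac{\psi_-(v_0-v_{-1})-\psi_+(v_1-v_0)}h,\ \ \psi_+(v_1-v_0)\Big). \tag{5.1}$$

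On $G\times G$ with the product measure, let $A$ act by (5.1) in the variable $x$. Let $B$ act in the variable $y$ by the same formula, with $\psi_\pm$ replaced by the identity. Both operators are gradients of energies satisfying (2.2).

The resolvents of $B$ are linear and positive, act only in $y$, and preserve constants and integrals. By Jensen's inequality they do not increase the energy of $A$. Lemma 2.6 gives (3.11).

Let $u(x,y)=x(y+2)$ for $(x,y)\ne(0,0)$, let $u(0,0)=1/2$, and put $f=u+Au+Bu$. The values are listed in Table 1.

| $y$ | $u$ | $Au$ | $Bu$ | $f$ |
|---|---|---|---|---|
| $1$ | $(-3,\,0,\,3)$ | $(-3,\,0,\,3)$ | $(-1,\,-\frac12,\,1)$ | $(-7,\,-\frac12,\,7)$ |
| $0$ | $(-2,\,\frac12,\,2)$ | $(-\frac32,\,-\frac1h,\,\frac52)$ | $(0,\,\frac1h,\,0)$ | $(-\frac72,\,\frac12,\,\frac92)$ |
| $-1$ | $(-1,\,0,\,1)$ | $(-1,\,0,\,1)$ | $(1,\,-\frac12,\,-1)$ | $(-1,\,-\frac12,\,1)$ |

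Table 1. Values at $x=-1,0,1$.

Thus $|f|\leqslant7$, while $Bu=1/h$ at a point of mass $h^2$.

Now let $\Omega$ be the disjoint union of copies of $G\times G$ indexed by $k\geqslant1$. In the $k$th copy take $h=2^{-k^2}$ and multiply the measure by $2^{-k}$. Define $A$, $B$, $u$ and $f$ copy by copy, giving the operators their maximal domains in $L^2$. They are completely accretive subdifferentials, vanish at $0$, and satisfy (3.11). By Lemma 2.5, $A^{(q)}$ and $B^{(q)}$ are $m$-accretive for all $1<q<\infty$.

The measure is finite, $u$ and $f$ are bounded, and $Au,Bu\in L^2$. For $q>2$, however,
$$\|Bu\|_q^q\geqslant\sum_k2^{-k}2^{k^2(q-2)}=\infty .$$
For such $q$ we have $A^{(q)}\subset A$ and $B^{(q)}\subset B$. Any solution of $f\in v+A^{(q)}v+B^{(q)}v$ would therefore be the unique $L^2$ solution $u$, which is impossible since $Bu\notin L^q$. □

Remark 5.1. Theorem 5.1 concerns the general principle. It does not exclude estimates with $q>2$ for the particular equations of Section 4.
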